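# Termination of Successive Difference Substitution for Positive Semi-definite Forms with Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao proved that successive difference substitution (SDS) with the matrix $T_n$ certifies every form that is positive definite on $\mathbb R^n_+$. We replace this sufficient condition by a necessary and sufficient one, valid for all dimensions, degrees and positive weights. The condition refers to limits of infinite sequences of substitutions. For $T_3$ it reduces to a finite test, so termination is decidable for ternary forms with rational coefficients.

We also give a matrix $U_n$ that certifies every positive semi-definite form whose zeros in the standard simplex are rational and regular (for instance, nondegenerate). With $U_n$, the rational forms of degree $d\ge2$ on which SDS does not halt lie in an algebraic set of codimension at least two. This is false for $T_n$, and for $d\ge4$ no rational weights achieve codimension three.

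**Keywords:** successive difference substitution, termination, forms with zeros, barycentric subdivision

**MSC:** 26D05, 14P10, 68W30

## 1 Introduction

Successive difference substitution proves an inequality $f\ge0$ on $\mathbb R^n_+$ by repeated linear changes of variables, until no negative coefficient remains. In 2006 Yang asked for which forms the process stops (see [1]). The substitutions are the row permutations of a matrix

$$K=\begin{bmatrix}q_1&q_2&\cdots&q_n\\0&q_2&\cdots&q_n\\ \vdots&\ddots&\ddots&\vdots\\0&\cdots&0&q_n\end{bmatrix},\qquad q_j>0 .$$

We consider three choices of the weights $q=(q_1,\dots,q_n)$:

$$A_n:\ (1,\dots,1),\qquad T_n:\ \Big(1,\tfrac12,\dots,\tfrac1n\Big),\qquad U_n:\ \Big(1,1,\tfrac12,\dots,\tfrac1{n-1}\Big).$$

The first is the classical choice, the second is Yao's, and the third is proposed here.

Yao [1] showed that $T_n$ refutes every false inequality and certifies every positive definite form. Hou and Xu [2] extended this to all convergent self-similar subdivisions. Hou and Shao [3] bounded the number of steps for integral forms. Their bound decides nonnegativity through the absence of a counterexample, but gives no certificate by nonnegative coefficients when $f$ has a zero. The recent existence theorem for simplicial certificates in [4] also assumes positive definiteness.

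For forms with zeros, the general results known to us are obstructions. Hou, Xu and Shao [5] gave a sufficient condition for non-termination, and Xu and Yao [6] gave a necessary condition for termination in terms of majorization of monomials. Sloth [7] found a nonnegative polynomial with one zero that no triangulation certifies. For Pólya's method, by contrast, the certifiable forms were characterized by Castle, Powers and Reznick [8].

To handle a zero, one must control the directions of the small simplices at that point, as well as their size. The following lemma does both. A *tail* of $q$ is a vector $(q_{s+1},\dots,q_n)$ with $0\le s<n$.

**Main Lemma.** *1° If $q_1\ge\dots\ge q_n$ and $(j-i)q_j\le iq_i$ for all $i<j$, then $q$ is convergent* (Definition 2.1).

*2° For $U_n$, both $q$ and $(q_2,\dots,q_n)$ are convergent, and the nodes* (Definition 2.1) *are exactly the rational points of the standard simplex.*

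*3° For $T_n$ with $n\le4$, all tails are convergent.*

Throughout, forms have $n\ge2$ variables, real coefficients and degree $d\ge1$. Put $|X|=\sum|x_i|$, $\Delta_n=\{X\in\mathbb R^n_+:|X|=1\}$ and $H=\{X:\sum x_i=0\}$. A form is PSD if it is nonnegative on $\Delta_n$, and PD if it is positive there. A *zero* always means a zero in $\Delta_n$. A *direction at* $u\in\Delta_n$ is a vector $\xi\in H$ with $|\xi|=1$ and $u+\varepsilon\xi\in\Delta_n$ for small $\varepsilon>0$.

**Definition 1.1.** Let $u$ be a zero of a form $f\neq0$. The lowest nonzero homogeneous part of $w\mapsto f(u+w)$, $w\in H$, is the *tangent form* at $u$. Its degree $k$ is the *multiplicity* of $u$. The zero is *regular* if, for every direction $\xi$ at $u$, the polynomial $\varepsilon\mapsto f(u+\varepsilon\xi)$ vanishes at $0$ to order at most $\max(2,k)$.

For example, $u$ is regular if $f(X)\ge c|X-u|^2$ near $u$ in $\Delta_n$, with $c>0$. Zeros on the boundary and zeros of higher multiplicity are allowed.

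Our main results are the following.

**Theorem 1.** *For arbitrary positive weights, in particular for $A_n$ and $T_n$, a form $f$ terminates positively* (Definition 3.1) *if and only if its polar form is positive on every test tuple* (Definition 3.3) *of every path.*

**Theorem 2.** *Take $K=U_n$ and $f\ne0$.*

*1° $f$ is not PSD if and only if it terminates negatively.*

*2° If $f$ is PSD and all its zeros are regular, then $f$ terminates positively if and only if all its zeros are rational.*

*3° For $d\ge2$, the non-terminating forms of degree $d$ with rational coefficients lie in a real algebraic set of codimension at least $2$. For $T_n$ they lie in no such set. For $d\ge4$ and any rational weights, they lie in no real algebraic set of codimension at least $3$.*

**Theorem 3.** *Take $K=T_n$.*

*1° If $n\le4$, a nonzero PSD form with only regular zeros terminates positively if and only if all its zeros are nodes. For every $n\ge5$ this fails, already for a quadratic form whose only zero is $e_1$.*

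*2° For $n=3$, positive termination is characterized by the finite test of Proposition 4.4. It is decidable for forms with rational coefficients.*

Section 2 proves the Main Lemma, and Section 3 introduces the notions used in Theorem 1. The theorems are proved in Section 4. Section 5 compares them with earlier results and gives examples.

## 2 The Substitution Matrices and the Proof of the Main Lemma

### 2.1 Cells and nodes

For $\sigma\in S_n$, let $B_\sigma$ be the matrix with columns $q_j(e_{\sigma(1)}+\dots+e_{\sigma(j)})$. If $V$ has columns $v_1,\dots,v_n$, then $VB_\sigma$ has columns

$$v'_j=q_j\,(v_{\sigma(1)}+\dots+v_{\sigma(j)}).\tag{1}$$

**Definition 2.1.** A *cell of level $m$* is a simplex $[V]=V\mathbb R^n_+\cap\Delta_n$, where $V=B_{\sigma_1}\cdots B_{\sigma_m}$. Its $j$-th vertex is $v_j/|v_j|$, and its *children* are the cells $[VB_\sigma]$. A *node* is a vertex of some cell.

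A *path* is a sequence $\sigma_1,\sigma_2,\dots$ in $S_n$; we then write $V_m=B_{\sigma_1}\cdots B_{\sigma_m}$. Following [2], we call $q$ *convergent* if the diameter of $[V_m]$ tends to $0$ along every path.

For $X\in\mathbb R^n_+$, let $x_{[1]}\ge\dots\ge x_{[n]}$ be its sorted coordinates and put $x_{[n+1]}=0$. Define

$$D(X)=\big((x_{[j]}-x_{[j+1]})/q_j\big)_{j=1}^n .$$

**Lemma 2.1.** *1° Every cell is the union of its children. If $X\in[V]$ and $V$ has level $m$, then $V^{-1}X=D^m(X)$.*

*2° A point on an $e$-dimensional face of a cell of level $m$ lies on a face of dimension at most $e$ of every cell of level $\ge m$ that contains it. If a node lies in all cells of a path, then for all large $m$ it is the first vertex of $[V_m]$, and $\sigma_m(1)=1$.*

*3° Suppose that $\sigma$ preserves $\{1,\dots,s\}$. Modulo the span of $v_1,\dots,v_s$, the last $n-s$ columns of $VB_\sigma$ arise from those of $V$ by a substitution with weights $(q_{s+1},\dots,q_n)$.*

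*Proof.* A vector $X\ge0$ lies in $B_\sigma\mathbb R^n_+$ exactly when $x_{\sigma(1)}\ge\dots\ge x_{\sigma(n)}$, and then $B_\sigma^{-1}X=D(X)$. This gives 1°.

For 2°, note that $D$ never increases the number of nonzero coordinates, and that $e_i\in B_\sigma\mathbb R^n_+$ only if $\sigma(1)=i$. Part 3° is read off from (1). ∎

### 2.2 Proof of the Main Lemma

*Proof.* 1° Let $\rho_m$ be the largest ratio of the norms of two columns of $V_m$. Put $t_i=|v_{\sigma(i)}|$, where $\sigma=\sigma_{m+1}$. By (1), for $i<j$ we have $|v_i'|/|v_j'|\le q_1/q_n$ and

$$\frac{|v_j'|}{|v_i'|}=\frac{q_j}{q_i}\Big(1+\frac{t_{i+1}+\dots+t_j}{t_1+\dots+t_i}\Big)\le 1+\frac{(j-i)q_j}{iq_i}\,\rho_m\le1+\rho_m .$$

Hence $\rho_m\le m+q_1/q_n$.

Every vertex of $[V_{m+1}]$ is a convex combination of the vertices of $[V_m]$ in which vertex number $\sigma(1)$ has weight at least $\theta_m=1/(n\rho_m)$. So $[V_{m+1}]$ lies in a homothetic copy of $[V_m]$ with ratio $1-\theta_m$. Since $\sum\theta_m=\infty$, the diameters tend to $0$.

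2° For both $U_n$ and $T_n$ we have $(j-i)q_j\le1\le iq_i$, so 1° applies. The tail $(q_2,\dots,q_n)$ of $U_n$ is the weight vector of $T_{n-1}$.

Nodes are clearly rational. Conversely, for $U_n$ the map $D$ preserves nonzero nonnegative integer vectors, and

$$|D(X)|=(x_{[1]}-x_{[2]})+\sum_{j\ge2}(j-1)(x_{[j]}-x_{[j+1]})=|X|-x_{[2]}.$$

So the orbit of such a vector reaches one with a single nonzero coordinate. By Lemma 2.1, every rational point of $\Delta_n$ is a node.

3° The full weight vector was treated in 2°. For the proper tails, the only inequality in 1° that does not follow from monotonicity is $2\cdot\frac14\le\frac12$, for $(\frac12,\frac13,\frac14)$. ∎

Slowly shrinking partitions are familiar from Farey-type algorithms [9]. The feature of $U_n$ that we need is that it combines the three properties in 2°.

## 3 Preliminary Notions

**Definition 3.1** ([1]). Let $\mathrm{SDS}^{(m)}(f)$ be the set of forms $f(VX)$ with $V$ of level $m$. We say that $f$ *terminates positively* if, for some $m$, all these forms have nonnegative coefficients. It *terminates negatively* if, for some $m$, one of them is negative at $(1,\dots,1)$. Otherwise $f$ is *non-terminating*.

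The *polar form* $F$ of $f$ is the symmetric $d$-linear form with $F(X,\dots,X)=f(X)$. The coefficients of $f(VX)$ are positive multiples of the numbers $F(v_{j_1},\dots,v_{j_d})$.

We say that $f$ is *settled* on a path if $f(V_mX)$ has nonnegative coefficients for some $m$. The same then holds for all larger $m$.

**Lemma 3.1.** *1° A form terminates positively if and only if it is settled on every path.*

*2° If $f$ terminates positively, its zero set is a union of faces of cells of one level. In particular, its isolated zeros are nodes.*

*Proof.* The cells on which $f$ has a negative coefficient form a finitely branching tree, so 1° is König's lemma. For 2°, a form with nonnegative coefficients that vanishes at a point of $\mathbb R^n_+$ vanishes on the smallest face containing that point. ∎

**Definition 3.2.** Fix a path. An integer $s\in\{0,\dots,n\}$ is a *break* if $\sigma_m$ preserves $\{1,\dots,s\}$ for all large $m$. Let $0=s_0<\dots<s_r=n$ be the breaks, and choose $m_0\ge1$ so that all these sets are preserved for $m>m_0$. The indices $s_{a-1}+1,\dots,s_a$ form *block $a$*.

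Let $L_a$ be the span of the first $s_a$ columns of $V_m$. It does not depend on $m\ge m_0$, and $L_0=0$. The *height* of a vector $p\ne0$ is the least $b$ with $p\in L_b$. The *limit cones* of the path are

$$C_a=\bigcap_{m\ge m_0}\big(V_m\mathbb R^n_++L_{a-1}\big),\qquad 1\le a\le r .$$

**Definition 3.3.** Call $b=(b_1,\dots,b_d)\in\{0,\dots,r\}^d$ *active* if $F$ does not vanish identically on $L_{b_1}\times\dots\times L_{b_d}$.

Nonzero vectors $p_1,\dots,p_d$ of heights $b_1,\dots,b_d$ form a *test tuple* if $b$ is active and, for each $i$, there is an index $a_i$ such that:

- $p_i\in C_{a_i}$;
- $b$ becomes inactive when its $i$-th entry is replaced by $a_i-1$.

Increasing an entry preserves activity, so necessarily $a_i\le b_i$. Roughly speaking, the values of $F$ on test tuples are the leading terms of the coefficients of $f(V_mX)$.

**Lemma 3.2.** *Let $m\ge m_0$.*

*1° For all large $m'$, the entry $(i,j)$ of $V_m^{-1}V_{m'}$ is positive if the block of $i$ is at most the block of $j$, and is zero otherwise.*

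*2° If $p\in C_a$ has height $b\ge a$, then the coordinates of $V_m^{-1}p$ in blocks $a,\dots,b$ are positive.*

*Proof.* 1° By (1), for $m'>m$ the column supports of $V_m^{-1}V_{m'}$ form a chain $Z_1\subseteq\dots\subseteq Z_n$. A further step $\sigma$ replaces $Z_j$ by $Z_{j'}$, where $j'=\max\sigma(\{1,\dots,j\})\ge j$. So the supports increase and are eventually constant.

If $j$ is not a break, then $j'>j$ infinitely often, so eventually $Z_j=Z_{j+1}$. If $s$ is a break, then $Z_s\subseteq\{1,\dots,s\}$, with equality because the first $s$ columns are independent.

2° The vector $V_{m'}^{-1}p$ is nonnegative in blocks $\ge a$, nonzero in block $b$, and zero after block $b$. Multiply it by the matrix in 1°. ∎

The next lemma separates a column into its different orders of magnitude.

**Lemma 3.3.** *For each $m$ in an infinite set, let $z^{(m)}$ be a column of $V_m$. Along a subsequence, there are integers $0=c_0<c_1<\dots<c_t\le r$ and decompositions*

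$$z^{(m)}=\sum_{l=1}^t\tau_l^{(m)}p_l^{(m)},\qquad \tau_l^{(m)}>0,\qquad \tau_{l+1}^{(m)}/\tau_l^{(m)}\to0,$$

*such that $p_l^{(m)}\in L_{c_l}$ converges to a vector $p_l\in C_{c_{l-1}+1}$ of height $c_l$.*

*Proof.* Use coordinates and norms relative to the columns of $V_{m_0}$. Suppose $c_{l-1}$ has been chosen, and let $y^{(m)}$ be $z^{(m)}$ with its blocks $\le c_{l-1}$ set to zero. If $y^{(m)}=0$ infinitely often, pass to that subsequence and stop.

Otherwise put $\tau_l^{(m)}=|y^{(m)}|$, and pass to a subsequence on which $y^{(m)}/\tau_l^{(m)}$ has a limit $p_l$. The vector $y^{(m)}$ lies in $V_m\mathbb R^n_++L_{c_{l-1}}$. These cones are closed and nested, so $p_l\in C_{c_{l-1}+1}$.

Let $c_l>c_{l-1}$ be the height of $p_l$, and let $p_l^{(m)}$ be $y^{(m)}/\tau_l^{(m)}$ with its blocks $>c_l$ set to zero. The rest of $y^{(m)}$ is $o(\tau_l^{(m)})$, and we repeat the construction. It stops after at most $r$ steps. ∎

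## 4 Proof of the Main Results

### 4.1 Proof of Theorem 1

The statement is modelled on the order-unit criteria for dimension groups and cones of polynomials [10, 11]. The proof uses no result from those theories.

*Proof.* By Lemma 3.1, it suffices to show that $f$ is settled on a given path if and only if $F$ is positive on the test tuples of that path.

*Necessity.* Suppose $f(V_mX)$ has nonnegative coefficients, where $m\ge m_0$. Take a test tuple and write $p_i=\sum_j y_{ij}v_j$ in the columns of $V_m$. Then

$$F(p_1,\dots,p_d)=\sum_{j_1\le s_{b_1},\dots,\,j_d\le s_{b_d}}y_{1j_1}\cdots y_{dj_d}\,F(v_{j_1},\dots,v_{j_d}).$$

If some $j_i\le s_{a_i-1}$, the value of $F$ in that term is zero by Definition 3.3. In every other term, all $y_{ij_i}$ are positive by Lemma 3.2, and the value of $F$ is nonnegative. At least one of these values is nonzero, because $b$ is active. So the sum is positive.

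*Sufficiency.* Suppose $F$ is positive on the test tuples but $f$ is not settled. Then each $V_m$ has columns $z_1^{(m)},\dots,z_d^{(m)}$, not necessarily distinct, on which $F$ is negative. Apply Lemma 3.3 to these $d$ sequences in turn, and mark the data of the $i$-th sequence with a subscript $i$. Along a common subsequence,

$$F(z_1^{(m)},\dots,z_d^{(m)})=\sum_{l=(l_1,\dots,l_d)}\pi_l^{(m)}\,F\big(p_{1,l_1}^{(m)},\dots,p_{d,l_d}^{(m)}\big),\qquad \pi_l^{(m)}=\prod_i\tau_{i,l_i}^{(m)}.\tag{2}$$

Let $\Lambda$ be the set of $l$ for which $(c_{1,l_1},\dots,c_{d,l_d})$ is active, ordered componentwise. There are three kinds of terms.

- If $l\notin\Lambda$, the term is exactly zero.
- If $l$ is minimal in $\Lambda$, the limits $p_{i,l_i}$ form a test tuple, with $a_i=c_{i,l_i-1}+1$. So the term is eventually at least $\gamma\pi_l^{(m)}$, for a constant $\gamma>0$.
- Any other $l\in\Lambda$ lies strictly above a minimal $l'\in\Lambda$, and its term is $o(\pi_{l'}^{(m)})$.

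Hence (2) is eventually nonnegative, a contradiction. ∎

Yao's theorem on PD forms is a special case. If $f$ is PD, every $b$ without a zero entry is active, so all $a_i=1$. For $T_n$ the cone $C_1$ is a ray $\mathbb R_+u$, and the criterion reads $f(u)>0$.

When all tails are convergent, the criterion takes a simpler form. Choose any basis in which each $L_a$ is spanned by the first $s_a$ vectors. Write $f=\sum f_\alpha$, where $f_\alpha$ is homogeneous of degree $\alpha_a$ in the variables of block $a$.

Say that $\beta$ *majorizes* $\alpha$ if $\beta_1+\dots+\beta_a\ge\alpha_1+\dots+\alpha_a$ for all $a$. For blocks of size one this is the order used in [6]. Call $\alpha$ *dominant* if it is maximal in this order among the indices with $f_\alpha\ne0$.

**Corollary 4.1.** *Suppose all tails of $q$ are convergent. Then on each path $C_a=L_{a-1}+\mathbb R_+\xi_a$, where $\xi_a$ has height $a$. The form $f$ is settled on the path if and only if*

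$$f_\alpha(\bar\xi_1,\dots,\bar\xi_r)>0\quad\text{for every dominant }\alpha,$$

*where $\bar\xi_a$ is block $a$ of $\xi_a$.*

By the Main Lemma, this covers $T_n$ for $n\le4$, and the weights $q_j=2^{-j}$ for every $n$.

*Proof.* By Lemma 2.1(3°), $C_a/L_{a-1}$ is a ray. It is the limit of the rays spanned by column $s_{a-1}+1$, so it lies in $L_a/L_{a-1}$. Thus $a_i=b_i$ in every test tuple. Up to positive factors, the values to be tested are therefore $F(\xi_{b_1},\dots,\xi_{b_d})$, with $b$ minimal among the active tuples.

Let $\alpha_a$ count the entries of $b$ equal to $a$. Then $b$ is active exactly when $f_\beta\neq0$ for some $\beta$ majorizing $\alpha$. So $b$ is minimal active exactly when $\alpha$ is dominant. In that case the blocks of $\xi_{b_i}$ before block $b_i$ do not contribute, and the value is a positive multiple of $f_\alpha(\bar\xi_1,\dots,\bar\xi_r)$. ∎

### 4.2 Proof of Theorem 2

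We first treat regular zeros for general weights.

**Lemma 4.2.** *Let $u$ be a zero of multiplicity $k$ of a PSD form $f$. Let $\xi$ be a direction at $u$ along which $f$ vanishes to order $l\le\max(2,k)$. There is $\delta>0$ such that*

$$F(u+w_1,\dots,u+w_d)\ge0$$

*whenever each $u+w_i$ lies in $\Delta_n$, and each nonzero $w_i$ satisfies $|w_i|<\delta$ and $\big|w_i/|w_i|-\xi\big|<\delta$. The inequality is strict if no $w_i$ is zero.*

*Proof.* For $S\subseteq\{1,\dots,d\}$, let $F_S$ be the value of $F$ with $w_i$ in the positions $i\in S$ and $u$ in the others. Put $\pi_S=\prod_{i\in S}|w_i|$. The quantity to be estimated is $\sum_SF_S$.

- If $|S|<k$, then $F_S=0$ by polarization.
- If $|S|=1$, then $F_S\ge0$, because $u$ minimizes $f$ on $\Delta_n$. These two cases cover all $S$ with $|S|<l$.
- If $|S|=l$, then $F_S\ge\gamma\pi_S$ for small $\delta$ and a constant $\gamma>0$. Indeed, the first nonzero coefficient of $f(u+\varepsilon\xi)$ is positive, and $F$ is continuous.
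- If $|S|>l$, then $|F_S|=O(\delta)\,\pi_{S'}$ for any $S'\subset S$ of size $l$.

For small $\delta$, the sum is at least $\frac\gamma2\sum_{|S|=l}\pi_S$. ∎

**Proposition 4.3.** *Suppose $q$ and $(q_2,\dots,q_n)$ are convergent. A nonzero PSD form with only regular zeros terminates positively if and only if all its zeros are nodes.*

*Proof.* A regular zero $u$ is isolated. Otherwise there would be zeros $u+w$ with $w\to0$ and $w/|w|$ tending to a direction at $u$, against the strict inequality in Lemma 4.2. Necessity now follows from Lemma 3.1.

Conversely, take a path, and let $u$ be the point to which its cells shrink. If $f(u)>0$, the values of $F$ on the vertices of $[V_m]$ tend to $f(u)$, so $f$ is settled.

If $f(u)=0$, then $u$ is a node. By Lemma 2.1(2°), for large $m$ the vertices are $u,u+w_2,\dots,u+w_n$, and $\sigma_m(1)=1$. The map $X\mapsto X-(\sum x_i)u$ identifies $\mathbb R^n/\mathbb Ru$ with $H$ and sends $v_j$ to $|v_j|w_j$. By Lemma 2.1(3°) and the convergence of the tail, the cones generated by $w_2,\dots,w_n$ shrink to a ray.

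Thus all $w_j$ tend to $0$, and all $w_j/|w_j|$ tend to one direction $\xi$ at $u$, which we call the *limit direction* of the path. By Lemma 4.2, $f$ is settled. ∎

*Proof of 1° and 2° in Theorem 2.* Part 1° is Yao's argument. If $f(u)<0$, take a path whose cells contain $u$. By convergence, $f$ is negative on $[V_m]$ for large $m$, so $f$ terminates negatively. The converse is clear.

Part 2° follows from Proposition 4.3 and the Main Lemma. ∎

*Proof of 3° in Theorem 2.* Let $N$ be the dimension of the space of forms of degree $d$.

*Upper bound.* Let $J\subseteq\{1,\dots,n\}$ have size $\nu\ge1$, and let $P_J$ be the set of complex projective points with support $J$. It has dimension $\nu-1$. Call $u\in P_J$ *critical* for a complex form $f$ if $\partial_jf(u)=0$ for all $j\in J$. For fixed $u$, the $n$ functionals $f\mapsto\partial_jf(u)$ are independent, so criticality imposes $\nu$ independent conditions. Consider three events.

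(a) *Some critical $u$ also satisfies $\partial_if(u)=0$ for an $i\notin J$.* For fixed $u$ this has codimension $\nu+1$.

(b) *At some critical $u$, the matrix $(\partial_i\partial_jf(u))_{i,j\in J}$ has rank less than $\nu-1$.* Take coordinates $y$ on $\mathbb C^J$ with $u$ as first basis vector. The form $y_1^{d-2}(y_2^2+\dots+y_\nu^2)$ attains rank $\nu-1$. So for fixed $u$ the event has codimension at least $\nu+1$.

(c) *$P_J$ contains two distinct critical points.* For $d=2$ this implies (b). For $d\ge3$, take the two points as the first two basis vectors. Criticality means that the coefficients of the $2\nu$ distinct monomials $y_1^{d-1}y_j$ and $y_2^{d-1}y_j$ vanish. For a fixed pair this has codimension $2\nu$.

Letting the points vary, each event describes a constructible set of forms of dimension at most $N-2$. Let $E$ be the union of their Zariski closures over all $J$. Its real points form a real algebraic set of codimension at least $2$.

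Let $f\notin E$ have rational coefficients. If $f$ is not PSD, it terminates by 1°. Otherwise let $u$ be a zero, with support $J$. Then $u$ is critical.

Since (a) fails, $\partial_if(u)>0$ for $i\notin J$, so $f$ vanishes to order $1$ in every direction leaving the face. Since (b) fails, the Hessian on $\mathbb R^J$ is positive semi-definite with kernel $\mathbb Ru$, so $f$ vanishes to order $2$ in every direction within the face. Thus $u$ is regular. Since (c) fails, every field automorphism of $\mathbb C$ fixes $u$, so $u$ is rational. By 2°, $f$ terminates.

*Lower bounds.* Let $t\in\{1,2\}$ and $d\ge2t$. Consider the tuples $(u_1,\dots,u_t,f)$ in which the $u_i$ are distinct interior points of $\Delta_n$, $f$ is real, and $\nabla f(u_i)=0$. By the counts above, they form a vector bundle of total dimension $t(n-1)+N-tn=N-t$. One such tuple has

$$f=\Big(\sum_j x_j\Big)^{d-2t}\prod_{i=1}^t\Big\|X-\Big(\sum_jx_j\Big)u_i\Big\|_2^2 .$$

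This form vanishes in $\Delta_n$ only at the $u_i$, and its Hessians there are positive definite on $H$. Hence, throughout a small semialgebraic neighbourhood $W$ of this tuple, $f$ is PSD with zeros exactly $u_1,\dots,u_t$. The projection of $W$ to the space of forms is finite-to-one, so its image has dimension $N-t$.

For $T_n$, take $t=1$ and let $u_1$ be rational, with a prime greater than $n$ in one of its reduced denominators. For arbitrary rational weights, take $t=2$ and let $u_1\ne u_2$ be conjugate points with coordinates in $\mathbb Q(\sqrt2)$.

In both cases such choices are dense, the points are not nodes, and the fibre of the bundle is defined over $\mathbb Q$. By Lemma 3.1, non-terminating rational forms are dense in the image of $W$. So every algebraic set containing them has dimension at least $N-t$. ∎

### 4.3 Proof of Theorem 3

*Proof of 1°.* For $n\le4$, combine Proposition 4.3 with the Main Lemma. For $n\ge5$, let

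$$f=\big(x_2-20(x_3+x_4+x_5)\big)^2+x_3^2+\dots+x_n^2 .\tag{3}$$

Its only zero is $e_1$, which is regular and is a node.

The polynomial $\mu^3-4\mu^2-27\mu+60$ changes sign between $1.9$ and $1.95$. Let $\mu$ be a root in that interval, and define $p=(0,p_2,p_3,p_4,p_5,0,\dots,0)^T\ge0$ by

$$p_3=1,\qquad p_4=\frac4{4-\mu},\qquad p_5=\frac5\mu,\qquad p_2=\frac{10}{\mu(2-\mu)}.$$

Then

$$\mu p_5=5p_3,\quad \mu p_4=4(p_4-p_3),\quad \mu p_3=3(p_5-p_4),\quad \mu p_2=2(p_2-p_5),$$

where the third relation is the cubic equation.

Let $B=B_\sigma$, where $\sigma$ exchanges $3$ and $5$. The four relations give $Bp\equiv p/\mu$ modulo $\mathbb Re_1$. Also $Be_2\equiv e_2/2$ and $Be_1=e_1$. Since $f$ does not involve $x_1$,

$$F(B^me_2,B^mp)=(2\mu)^{-m}\big(p_2-20(p_3+p_4+p_5)\big)<0,$$

because $p_2<106$ and $p_3+p_4+p_5>5.4$. As $e_2,p\ge0$, the form $f(B^mX)$ has a negative coefficient for every $m$. ∎

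For 2°, let $f\ne0$ be a ternary PSD form. Write $f=\varphi g$, where $\varphi$ is a product of powers of the six linear forms $x_i$ and $x_i-x_j$ $(i<j)$, and none of these divides $g$. The exponents of the $x_i-x_j$ are even, since $f$ does not change sign. So $g$ is PSD.

A direction $\xi$ at a node $u$ is an *edge direction* if some edge of some cell contains $u+\varepsilon\xi$ for all small $\varepsilon>0$. A *side* of a direction $\xi$ is a vector $\eta\in H$, independent of $\xi$, with $u+\varepsilon\xi+\varepsilon^2\eta\in\Delta_3$ for small $\varepsilon>0$. In the expansion

$$g(u+x\xi+y\eta)=\sum c_{ij}x^iy^j,$$

call $c_{ij}\ne0$ a *corner coefficient* if $(i+j,j)$ is componentwise minimal among the pairs arising from nonzero coefficients. Replacing $\eta$ by $\lambda\eta+\lambda'\xi$ with $\lambda>0$ multiplies a corner coefficient by $\lambda^j$. So at most two sides need to be examined.

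**Proposition 4.4.** *With $K=T_3$, the form $f$ terminates positively if and only if both of the following hold.*

*(i) $g$ has finitely many zeros, and all of them are nodes.*

*(ii) At each zero of $g$, every direction on which the tangent form of $g$ vanishes is an edge direction, and for each of its sides all corner coefficients are positive.*

*Proof.* The case of constant $g$ is clear, so assume $\deg g\ge1$.

*Step 1: $f$ and $g$ are settled on the same paths.* Fix a path. Without changing $\varphi$, choose the sign of each linear factor $\ell$ so that $\ell\ge0$ on $[V_1]$. Let $a$ be least with $\ell\ne0$ on $L_a$. Lemma 3.2(2°) gives $\ell(\xi_a)>0$.

Subtract multiples of $\xi_a$ from the basis vectors of later blocks, so that $\ell$ involves only the variables of block $a$. Multiplying a form by $\ell$ then multiplies each of its components by $\ell$, and preserves dominance. By Corollary 4.1, it does not affect whether the form is settled.

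*Step 2: (i) is necessary.* Suppose $g$ terminates positively and (i) fails. By Lemma 3.1, $g$ vanishes on an edge, so it is divisible by the linear form $\ell$ defining that edge. As $\ell$ is not a multiple of any $x_i$, it takes both signs on $\Delta_3$. Its zeros are zeros of $g$, so at some level it takes both signs on no cell. Call the least such level the *depth* of $\ell$.

The interior edges of level $1$ lie on the medians. Hence a linear form has depth $1$ exactly when it is a nonzero multiple of some $x_i-x_j$. So $\ell$ has depth at least $2$. Replacing it by a suitable $\ell(VX)$, we get a linear form of depth exactly $2$.

The substitutions send its coefficients, taken in any order $(c_1,c_2,c_3)$, to

$$\big(c_1,\ (c_1+c_2)/2,\ (c_1+c_2+c_3)/3\big).$$

All six images have depth at most $1$, and one of them is proportional to $(1,-1,0)$, $(1,0,-1)$ or $(0,1,-1)$. Solving, the coefficients are $(2,-3,1)$, $(1,-3,-1)$ or $(2,-5,0)$, up to order and scale. In the orders just written, their images are

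$$(2,-\tfrac12,0),\qquad(1,-1,-1),\qquad(2,-\tfrac32,-1).$$

None of these has depth at most $1$, a contradiction.

*Step 3: given (i), termination is equivalent to (ii).* The form $g$ is settled on every path that shrinks to a point where $g>0$. Consider a path that shrinks to a zero $u$, with limit direction $\xi$. Then $1$ is a break, and we may take $\xi_1=u$ and $\xi_2=\xi$.

We claim that $2$ is a break exactly when $\xi$ is an edge direction. If $2$ is a break, then $\xi$ points to the second vertex of $[V_m]$ for large $m$. Conversely, let $\xi$ be an edge direction. By Lemma 2.1(2°), it points along an edge of $[V_m]$ for all large $m$. The edge to the third vertex passes through the interior of $[V_{m-1}]$, so $\xi$ must point to the second vertex. The span of the first two columns is then eventually constant, which proves the claim.

Let $h$ be the tangent form of $g$ at $u$. There are three cases.

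- If $h(\xi)\ne0$, then $g$ is settled by Lemma 4.2.
- Suppose $h(\xi)=0$ and $2$ is not a break. In a basis consisting of $u$ and two vectors of $H$, the only dominant component is $h$ times a power of the first variable. By Corollary 4.1, $g$ is not settled.
- Suppose $h(\xi)=0$ and $2$ is a break. Use the basis $u,\xi,\eta$, where $\eta$ points from $u$ to the third vertex of $[V_{m_0}]$. The term $x^iy^j$ corresponds to $\alpha=(\deg g-i-j,\,i,\,j)$, so the dominant components correspond to the corner coefficients. By Corollary 4.1, $g$ is settled exactly when these are positive.

Finally, every direction $\xi$ at $u$ and every side $\eta$ occur in this way. Indeed, each linear inequality is either true or false on the curve $u+\varepsilon\xi+\varepsilon^2\eta$ for all small $\varepsilon$. So a cell containing an initial piece of this curve has a child that does too. The resulting path has limit direction $\xi$, and if $2$ is a break, its late cells lie on the side of $\eta$. Lemma 3.1 completes the proof. ∎

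*Proof of 2° in Theorem 3.* Let $f$ have rational coefficients. Real algebraic computation [12] decides whether $f$ is PSD and whether $g$ has finitely many zeros. It also finds these zeros, the finitely many directions in (ii), and the signs of the corner coefficients. Two tests remain.

*Nodes.* A node must be rational. For $T_n$, the map $D$ preserves nonnegative integer vectors and their coordinate sum. So a rational point has a finite orbit, and it is a node exactly when that orbit contains some $e_i$.

*Edge directions.* Find a cell with first vertex $u$ that contains $u+\varepsilon\xi$ for small $\varepsilon$. Write $\xi\equiv av_2+bv_3$ modulo $\mathbb Ru$. Passing to a child that contains these points replaces $(a,b)$ by $(2|a-b|,\,3\min(a,b))$. The direction $\xi$ is an edge direction exactly when a zero entry eventually appears.

Assume $a,b>0$. Then the ratio must reach $1:1$, so it must be rational. Represent all ratios by pairs of coprime positive integers. Up to order and scale, the predecessor of $(y_1,y_2)$ is $(3y_1+2y_2,\,2y_2)$.

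Going backwards from $(1,1)$, both entries stay prime to $3$. Hence $\gcd(3y_1+2y_2,\,2y_2)\le2$, and each backward step multiplies the sum of the reduced pair by at least $3/2$. So if the ratio $1:1$ is reached at all, it is reached within $\log_{3/2}(a+b)$ steps. ∎

### 4.4 A corollary, the algorithm and limitations

**Corollary 4.5.** *With $U_n$, every PSD quadratic form with rational coefficients and finitely many zeros terminates positively.*

*Proof.* Along a direction at a zero, $f$ is a nonzero polynomial of degree at most $2$, so every zero is regular.

The zeros with support $J$ are the positive solutions in $\mathbb R^J$ of the rational linear system $\partial_jf=0$ $(j\in J)$, $\sum x_j=1$. An isolated solution of this system is its only solution, and hence is rational. Apply Theorem 2. ∎

Theorem 2 requires only one change in Yao's algorithm NEWTSDS [1], namely the matrix.

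**Algorithm.** The input is a form $f\in\mathbb Q[x_1,\dots,x_n]$.

1. Start with the list $\{f\}$.
2. Replace each form $g$ in the list by the forms $g(B_\sigma X)$, $\sigma\in S_n$, built from $U_n$. Delete those with no negative coefficient.
3. If the list is empty, answer "PSD". If a member is negative at $(1,\dots,1)$, answer "not PSD". Otherwise return to step 2.

The matrix $U_n$ is not column stochastic. This is unavoidable, because finitely many rational column stochastic matrices produce only vertices whose denominators involve a fixed finite set of primes.

The price is speed. The first two columns of $U_n^m$ are $e_1$ and $me_1+e_2$, so its cells do not all shrink exponentially. One can run $T_n$ and $U_n$ side by side to keep the step bound of [3] for PD forms.

Theorem 1 is a characterization, not an algorithm. We do not know whether positive termination for $T_n$ is decidable when $n\ge4$.

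## 5 Comparison with Earlier Theorems and Examples

Pólya's method looks for $N$ such that $(x_1+\dots+x_n)^Nf$ has nonnegative coefficients. Theorem 1 does for SDS what [8] does for that method. Theorem 2 is analogous to the results of Marshall [13] and Nie [14], where second-order conditions at the zeros yield certificates by sums of squares. Table 1 summarizes the position.

**Table 1**

| Class of nonzero forms | Pólya's method | Earlier results on SDS | This paper |
|---|---|---|---|
| PD | certified | certified by $T_n$ | certified by $U_n$ as well |
| Not PSD | no decision | refuted by $T_n$ | refuted by $U_n$ as well |
| PSD with regular rational zeros | fails if a zero is interior | no guarantee of a certificate | always certified by $U_n$ |
| PSD with arbitrary zeros | exact criterion [8] | necessary conditions [5, 6] | exact criterion for all weights; finite test for $T_3$ |

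**Example 1.** The form $(x_1-2x_3)^2+(x_2-2x_3)^2$ has the single zero $(\frac25,\frac25,\frac15)$. Pólya's method fails because the zero is interior. The matrix $T_3$ fails because of the denominator $5$. By Corollary 4.5, $U_3$ certifies the form. Likewise $U_n$ certifies the form (3), on which $T_n$ fails although the zero is a vertex of $\Delta_n$.

**Example 2.** For $\lambda>-1$, let

$$f_\lambda=x_2^4+\lambda x_1x_2^2x_3+x_1^2x_3^2-x_2^3x_3+x_3^4 .$$

Since $x_2^3x_3\le\frac34x_2^4+\frac14x_3^4$, this form is PSD and its only zero is $e_1$. That zero is not regular.

Put $x_2=x$, $x_3=y$ and $x_1=1-x-y$. The tangent form $y^2$ vanishes only along the edge $y=0$. The corner coefficients are those of $x^4$, of $y^2$ and, if $\lambda\ne0$, of $x^2y$. By Proposition 4.4, $T_3$ certifies $f_\lambda$ exactly when $\lambda\ge0$. For $-1<\lambda<0$ the obstruction is of the kind found in [6, 7].
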